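\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt,topsep=3pt}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\df}{def}

\title{\bf On the Balancedness of Independent Set Games and the\\ Conforti--Cornu\'ejols Conjecture for Maximum Degree Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an independent set game on a graph, each player can serve two projects.
We allow up to three projects per player and ask when the core stays non-empty under arbitrary replication of the players.
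This is the question of which clutters have the max-flow min-cut property, among those in which every element lies in at most three members.
We prove that such a clutter has this property if and only if it is ideal and has no $Q_6$ minor, where $Q_6$ is the clutter of the independent set game on $K_4$.
This establishes the Conforti--Cornu\'ejols conjecture and the $\tau=2$ conjecture for all clutters of maximum degree three, with no restriction on the sizes of the members.
It follows that an independent set game on a hypergraph of rank at most three is balanced under every replication if and only if the unreplicated games of all its minors are balanced.
The characterization by $Q_6$ fails once a single element may lie in four members.
\end{abstract}

\section{Introduction}

A cooperative game is balanced if its total profit can be divided so that no coalition gains by leaving.
When the profits come from a combinatorial optimization problem, balancedness is usually a min-max theorem in another form.
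Deng, Ibaraki and Nagamochi \cite{DIN99} made this precise for packing games: the core is non-empty exactly when the packing linear program has an integral optimal solution.
Since one instance may be balanced by accident, it is natural to look for structures whose stability survives a change of population.
Total balancedness \cite{DINZ00} allows players to leave.
A stronger requirement also allows new players of the existing types to arrive, as in the replica games of Kaneko and Wooders \cite{KW82}.
In the spirit of Demange and Deng \cite{DD10}, we call it \emph{universal balancedness}.

Independent set games \cite{DIN99} are a basic family of packing games.
The vertices of a graph are projects, the edges are players, and a project needs the exclusive service of all its edges.
Xiao, Wang and Fang \cite{XWF21} characterized the convex instances, and proposed the weaker stability properties and their link with the K\"onig--Egerv\'ary property for further study.
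Wang, Xiao, Du and Xu \cite{WXDX22} characterized population monotonicity.
Total balancedness was treated by Escalante, Leoni and Nasini \cite{ELN12} and by Dobson, Leoni and Nasini \cite{DLN13}.
Universal balancedness amounts to total dual integrality of the edge cover system.
Ding, Feng and Zang \cite{DFZ08} showed that, for a connected simple graph, this holds exactly when the system defines an integral polyhedron and the graph is not $K_4$.
They also showed that both properties are coNP-complete to recognize.

All these results concern players who can serve two projects.
Without that restriction the projects form an arbitrary clutter, and universal balancedness is the \emph{Mengerian}, or \emph{max-flow min-cut}, property.
Conforti and Cornu\'ejols \cite{CC93} conjectured in 1993 that a clutter is Mengerian whenever all its minors have the K\"onig property.
This would be the counterpart for ideal clutters of the replication lemma of Lov\'asz \cite{Lov72}.
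Cornu\'ejols, Guenin and Margot \cite{CGM00} proposed the stronger \emph{$\tau=2$ conjecture}, that every ideal minimally non-packing clutter has covering number two; see also \cite{ACP18}.
Seymour \cite{Sey77} proved that a binary clutter is Mengerian if and only if it has no $Q_6$ minor.
The Conforti--Cornu\'ejols conjecture is also known for diadic clutters \cite{CGM00}, for edge sets of paths in a tree \cite{Apo09}, and for various families studied in commutative algebra (see \cite{BDS26} and its references).
To our knowledge both conjectures are open in general, and under a bound on the degree alone they were known only for degree two \cite{DFZ08}.

In this paper, we settle both conjectures when each player can serve at most three projects, however many players a project needs.
We prove that \emph{a clutter of maximum degree at most three is Mengerian if and only if it is ideal and has no $Q_6$ minor}.
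In other words, an integral set cover system with sets of size at most three is totally dual integral unless it has the edge cover system of $K_4$ as a minor.
The step from two to three replaces edge cover by an NP-hard problem, so matching theory is no longer available, and we work with packings instead.
In a minimal counterexample we find three packings, each exceeding one capacity by one unit, which have exactly one member in common.
Together they use nearly all the incidences that the degree bound allows, and a count of the remaining ones leaves only $Q_6$.

Section \ref{sec:prelim} fixes notation and recalls Lehman's theorem.
Section \ref{sec:main} proves the characterization and shows that the degree bound in it is sharp.
Section \ref{sec:games} applies it to independent set games.
Section \ref{sec:conclusion} lists some open questions.

\section{Preliminaries}
\label{sec:prelim}

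\subsection{Clutters}

We refer to \cite{Cor01} for the standard facts below.
A \emph{clutter} $\cC$ on a finite set $E$ of \emph{elements} is a family of subsets of $E$, its \emph{members}, none of which contains another.
We disregard the clutter $\{\emptyset\}$ throughout, also as a minor.
The \emph{degree} of an element is the number of members containing it.
A \emph{cover} is a subset of $E$ that meets every member, and the \emph{blocker} of $\cC$ is the clutter of inclusionwise minimal covers.
We write $\chi^X$ for the incidence vector of $X\subseteq E$, abbreviate $\chi^{\{e\}}$ to $\chi^e$, and put $w(X)=\sum_{e\in X}w_e$.

Let $w\in\mathbb{Z}_+^E$.
A \emph{fractional packing} for $w$ is a vector $y\in\mathbb{R}_+^{\cC}$ with $\sum_F y_F\chi^F\le w$, and its \emph{value} is $\sum_F y_F$.
An integral one is a \emph{packing}, which we view as a multiset of members.
Let $\nu(w)$ and $\nu^*(w)$ be the largest values of a packing and of a fractional packing, and let $\tau(w)$ be the least weight $w(B)$ of a cover $B$.
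Then
\[
\nu(w)\le\nu^*(w)\le\tau(w).
\]
The clutter is \emph{ideal} if $\nu^*(w)=\tau(w)$ for all $w$, or equivalently if the polyhedron $\{x\ge 0: x(F)\ge1 \text{ for all } F\in\cC\}$ is integral.
It is \emph{Mengerian} if $\nu(w)=\tau(w)$ for all $w$.
It \emph{packs}, or has the \emph{K\"onig property}, if $\nu(\one)=\tau(\one)$.

The \emph{deletion} $\cC\backslash e$ consists of the members avoiding $e$.
The \emph{contraction} $\cC/e$ consists of the minimal sets of the form $F\setminus\{e\}$ with $F\in\cC$.
Both are clutters on $E\setminus\{e\}$.
A \emph{minor} is obtained by a possibly empty sequence of these operations.
Taking minors preserves idealness and the Mengerian property, and does not increase degrees.
A clutter is \emph{minimally non-packing} if it does not pack but all its proper minors do, and \emph{minimally non-ideal} clutters are defined likewise.

The four stars of $K_4$ form the clutter
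\[
Q_6=\bigl\{\{1,3,5\},\{1,4,6\},\{2,3,6\},\{2,4,5\}\bigr\}.
\]
It is ideal, with $\nu(\one)=1$ and $\nu^*(\one)=\tau(\one)=2$.
The next theorem is needed only for the consequences of our main result and for its sharpness.

\begin{theorem}[Lehman \cite{Leh90}; see \cite{Cor01}]
\label{thm:lehman}
Let $\cC$ be a minimally non-ideal clutter on $n$ elements.
Then $n\ge3$, the blocker of $\cC$ is minimally non-ideal, and one of the following holds.
\begin{enumerate}
\item $\cC$ is isomorphic to $\Delta_n=\{\{1,2\},\{1,3\},\dots,\{1,n\},\{2,\dots,n\}\}$.
\item The minimum size $r$ of a member is at least two, exactly $n$ members have size $r$, each element lies in exactly $r$ of them, and their incidence vectors are linearly independent.
\end{enumerate}
\end{theorem}

It follows that
\begin{equation}
\label{eq:mni}
\nu(\one)<\nu^*(\one)\quad\text{for every minimally non-ideal clutter.}
\end{equation}
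Indeed, $\Delta_n$ has $\nu(\one)=1$ and $\nu^*(\one)\ge3/2$.
In case (ii) we have $\nu^*(\one)=n/r$, and a fractional packing of this value uses only members of size $r$ and saturates every element.
By linear independence it gives each such member the weight $1/r$.

\subsection{Cooperative games}

A cooperative game $(N,\gamma)$ has a set $N$ of players and a function $\gamma:2^N\to\mathbb{R}$ with $\gamma(\emptyset)=0$.
Its \emph{core} is the set of $x\in\mathbb{R}^N$ with $x(N)=\gamma(N)$ and $x(T)\ge\gamma(T)$ for all $T\subseteq N$.
The game is \emph{balanced} if the core is non-empty, and \emph{totally balanced} if its restriction to every coalition is balanced.

For a clutter $\cC$ and $w\in\mathbb{Z}_+^E$, the \emph{packing game} $\Gamma(\cC,w)$ has $w_e$ players of type $e$.
A member $F$ is a project, which may be carried out repeatedly.
Each execution earns one unit and occupies one player of each type in $F$.
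Thus a coalition with $u_e$ players of each type $e$ has value $\nu(u)$.
We call $\Gamma(\cC,\one)$ \emph{universally balanced} if $\Gamma(\cC,w)$ is balanced for every $w$.
The following lemma is the criterion of \cite{DIN99} in this setting.

\begin{lemma}
\label{lem:core}
The game $\Gamma(\cC,w)$ is balanced if and only if $\nu(w)=\nu^*(w)$.
\end{lemma}

\begin{proof}
By deleting the types with no players, we may assume that $w\ge\one$.
The core is convex and invariant under permutations of the players of one type.
So, if non-empty, it contains an allocation paying the same amount $x_e$ to all players of type $e$.
Such an allocation is in the core exactly when $x\ge0$, $x(F)\ge1$ for all $F\in\cC$, and $\sum_e w_ex_e=\nu(w)$.
Linear programming duality completes the proof.
\end{proof}

\section{Mengerian clutters of maximum degree three}
\label{sec:main}

In this section we show that $Q_6$ is the only obstruction to the Mengerian property among ideal clutters of maximum degree at most three.
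In Lemmas \ref{lem:basic}--\ref{lem:q6} we assume that
\begin{quote}
$\cC$ is an ideal clutter on $E$ of maximum degree at most three, $\cC$ is not Mengerian, and every proper minor of $\cC$ is Mengerian.
\end{quote}
Among all $w\in\mathbb{Z}_+^E$ with $\nu(w)<\tau(w)$, choose one with $t=\tau(w)$ minimum and, subject to this, with $w(E)$ minimum.
Since $\cC$ is ideal, we can fix a fractional packing $y$ for $w$ of value $t$.
Let $\cF=\{F\in\cC:y_F>0\}$.

A \emph{minimum cover} is a cover $M$ with $w(M)=t$.
A member is \emph{tight} if it meets every minimum cover in exactly one element.
An \emph{obstacle} for a member $F$ is a cover $B$ with
\[
w(B)-|B\cap F|\le t-2 .
\]
Such covers, and the arguments in our first lemma, are familiar from the study of minimally non-packing clutters \cite{CGM00}.

\begin{lemma}
\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item We have $t\ge2$ and $w\ge\one$, and every element lies in a minimum cover.
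\item If $u\in\mathbb{Z}_+^E$ and $\tau(u)\ge k$, where $0\le k\le t-1$, then $\nu(u)\ge k$.
\item Every member $F$ has an obstacle, that is, $\tau(w-\chi^F)\le t-2$.
\item All members of $\cF$ are tight, $\sum_F y_F\chi^F=w$, and each element $e$ lies in at least $w_e+1$ members of $\cF$. In particular, $w_e\le2$ and $e$ has degree two or three.
\item If $F$ is tight and $B$ is an obstacle for $F$, then $w(B)\ge t+1$ and $|B\cap F|\ge3$. If moreover $|F|=3$, then $F\subseteq B$, $w(B)=t+1$ and $y_F\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $t\ge1$, the elements of weight zero do not form a cover.
Hence $\nu(w)\ge1$ and $t\ge2$.
If $w_e=0$, then deleting $e$ changes neither $\nu(w)$ nor $\tau(w)$, although $\cC\backslash e$ is Mengerian.
If $e$ lies in no minimum cover, then $\tau(w-\chi^e)=t$, contrary to the choice of $w$.

(ii) Lower $u$ one unit at a time until $\tau(u)=k$, and use the minimality of $t$.

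(iii) Otherwise (ii) gives a packing of size $t-1$ for $w-\chi^F$, and adding $F$ gives $\nu(w)\ge t$.

(iv) For each minimum cover $M$ we have $t=w(M)\ge\sum_F y_F|M\cap F|\ge t$.
Thus $M$ meets each member of $\cF$ once, and $y$ saturates every element of $M$.
By (i), all elements are saturated.
If $y_F\ge1$, then $\nu^*(w-\chi^F)\ge t-1$, contrary to (iii).
So all entries of $y$ are less than one, and more than $w_e$ members are needed to saturate $e$.

(v) A minimum cover is not an obstacle for a tight member.
Hence $w(B)\ge t+1$ and $|B\cap F|\ge w(B)-t+2\ge3$.
If $|F|=3$, then equality holds throughout, and (iv) gives $t+1=\sum_{F'}y_{F'}|B\cap F'|\ge t+2y_F$.
\end{proof}

For $e\in E$, an \emph{$e$-packing} is a packing of size $t$ for $w+\chi^e$.
Since $\nu(w)<t$, it uses $e$ exactly $w_e+1$ times.
These packings play the role that the maximum independent sets of $G-e$ play in an $\alpha$-critical graph $G$.

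\begin{lemma}
\label{lem:exist}
For every $e\in E$ there is an $e$-packing.
\end{lemma}

\begin{proof}
For $F\in\cC$ put $\df(F)=t-1-\tau(w-\chi^F)$, which is positive by Lemma \ref{lem:basic}(iii).
As $e$ has degree at least two, $\{e\}$ is not a member.
The clutter $\cC/e$ is Mengerian and its covers are covers of $\cC$.
So, for some $k$, there is a packing $\cP$ of size $t$ for $w+k\chi^e$.
Choose $k$ minimum, and note that $k\ge1$.

Let $F\in\cP$.
Every cover $B$ meets the other $t-1$ entries of $\cP$, and hence
\begin{equation}
\label{eq:overload}
w(B)-|B\cap F|+k\,|B\cap\{e\}|\ \ge\ t-1 .
\end{equation}
Therefore $\df(F)\le k$, and every obstacle for $F$ contains $e$.
The latter gives $\tau(w-\chi^F+\df(F)\chi^e)\ge t-1$.
By Lemma \ref{lem:basic}(ii) there is a packing of size $t$ for $w+\df(F)\chi^e$, so $\df(F)=k$.
Thus some obstacle $B$ for $F$ attains equality in \eqref{eq:overload}.
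It meets each of the other $t-1$ entries exactly once, while it meets $F$ at least twice.
Consequently the entries of $\cP$ are distinct members, each with $\df(F)=k$.

Suppose that $k\ge2$.
Exactly $w_e+k$ members of $\cP$ contain $e$.
By the degree bound, $w_e=1$, $k=2$, and every member $F$ of $\cC$ containing $e$ has $\df(F)=2$.
Take a minimum cover $M$ containing $e$.
As $t\ge2$, it has another element $f$.
By Lemma \ref{lem:basic}(ii), there is a packing of size $t-1$ for $w-\chi^f$.
Since $M$ has weight $t-1$ under $w-\chi^f$, this packing saturates all elements of $M$.
So it has a member $F$ containing $e$.
Then $\nu(w-\chi^F)\ge t-2$ and $\df(F)\le1$, a contradiction.
\end{proof}

The obstacles behave on an $e$-packing much as the mates do in Lehman's theory.

\begin{lemma}
\label{lem:mate}
Let $\cP$ be an $e$-packing with residual $r=w+\chi^e-\sum_{F'\in\cP}\chi^{F'}$.
Then the entries of $\cP$ are distinct.
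If $B$ is an obstacle for $F\in\cP$, then $e\in B$, $r(B)=0$, $w(B)-|B\cap F|=t-2$, and $B$ meets every other member of $\cP$ exactly once.
\end{lemma}

\begin{proof}
We have
\[
t-1+|B\cap F|\ \le\ \sum_{F'\in\cP}|B\cap F'|\ =\ w(B)+|B\cap\{e\}|-r(B)\ \le\ t-1+|B\cap F| .
\]
Equality throughout gives the assertions about $B$.
Since $|B\cap F|\ge2$, the member $F$ is not repeated in $\cP$.
\end{proof}

Call an element $e\in F$ \emph{critical} for the member $F$ if $F$ belongs to some $e$-packing.
Let $c(F)$ be the number of such elements, and call $F$ \emph{central} if $c(F)\ge3$.
By Lemmas \ref{lem:exist} and \ref{lem:mate}, each $e$ is critical for at least $w_e+1$ members.
Hence
\begin{equation}
\label{eq:critical}
\sum_{F\in\cC}c(F)\ \ge\ w(E)+|E| .
\end{equation}

\begin{lemma}
\label{lem:central}
Every tight member of size three is central, and $\cC$ has at least one central member.
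\end{lemma}

\begin{proof}
Let $F$ be tight with $|F|=3$, and let $e\in F$.
By Lemma \ref{lem:basic}(v), every obstacle $B$ for $F$ contains $e$ and has $w(B)-|B\cap F|=t-2$.
Thus $\tau(w-\chi^F+\chi^e)\ge t-1$, and $F$ lies in an $e$-packing by Lemma \ref{lem:basic}(ii).

Suppose that no member is central.
Then all tight members have size at least four, so $w(E)=\sum_F y_F|F|\ge4t$.
Every cover $M$ satisfies $|\cC|\le3|M|$, and so \eqref{eq:critical} gives
\[
w(E)+|E|\ \le\ 2|\cC|\ \le\ 6|M| .
\]
If $w=\one$, a minimum cover gives $8t\le6t$.
Otherwise, take a minimum cover containing an element of weight two.
Then $|M|\le t-1$ and $|E|\ge w(E)/2$, which gives $6t\le6(t-1)$.
Both are impossible.
\end{proof}

Let $A$ be a central member.
A \emph{frame} at $A$ consists of three distinct critical elements $e_1,e_2,e_3$ of $A$ and, for each $i$, an $e_i$-packing $\cP_i$ containing $A$.
Let $r_i$ be the residual of $\cP_i$ and let $R_i$ be the support of $r_i$, so that $e_i\notin R_i$.
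Put
\[
A_0=A\setminus\{e_1,e_2,e_3\},\qquad S=A\cup R_1\cup R_2\cup R_3 .
\]
The members in $\cP_1\cup\cP_2\cup\cP_3$ are \emph{inner} for the frame, and all other members are \emph{outer}.

\begin{lemma}
\label{lem:frame}
Every frame at a central member $A$ has the following properties.
\begin{enumerate}
\item $A$ is tight, and $\cP_i\cap\cP_j=\{A\}$ for $i\ne j$. Thus there are $3t-2$ inner members.
\item A minimum cover that meets $R_i$ contains $e_i$ and meets $R_i$ only once. The sets $A,R_1,R_2,R_3$ are pairwise disjoint.
\item We have $w=\one$. An element lies in three inner members if it is outside $S$, in two if it is in $S\setminus A_0$, and in one if it is in $A_0$.
\item An obstacle $B$ for $A$ satisfies $B\cap S\subseteq A$ and meets every inner member other than $A$ exactly once.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A minimum cover $M$ with $|M\cap A|\ge2$ is an obstacle for $A$.
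Lemma \ref{lem:mate} then gives both $|M\cap A|=2$ and $e_1,e_2,e_3\in M$.
So there is no such cover, and $A$ is tight.
Suppose that $F\ne A$ lies in both $\cP_i$ and $\cP_j$.
By Lemma \ref{lem:mate}, an obstacle for $F$ contains $e_i$ and $e_j$ but meets $A$ only once, which is impossible.

(ii) Every minimum cover $M$ satisfies
\begin{equation}
\label{eq:slack}
r_i(M)+\sum_{F\in\cP_i}\bigl(|M\cap F|-1\bigr)\ =\ |M\cap\{e_i\}| .
\end{equation}
All terms on the left are non-negative, which proves the first assertion.
Given $g\in R_i$, take a minimum cover $M$ containing $g$.
Then $r_i(g)=1$, and $M\cap A=\{e_i\}$ because $A$ is tight.
Hence $g\notin A$, and $g\notin R_j$ for $j\ne i$.

(iii) By (i) and (ii), the number of inner members containing $g$ is $3w_g$ if $g\notin S$, is $3w_g-1$ if $g\in S\setminus A_0$, and is $3w_g-2$ if $g\in A_0$.
As this number is at most three, $w_g=1$.

(iv) Apply Lemma \ref{lem:mate} to $A$ in each of $\cP_1,\cP_2,\cP_3$.
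\end{proof}

From now on $w=\one$.
The members of $\cP_i$ are pairwise disjoint, except that $A$ and one other member, denoted by $A_i$, meet in $\{e_i\}$.
Their union is $E\setminus R_i$.

Let $D$ be the set of elements of degree two in $\cC$.
Every frame has $D\subseteq S$, and every frame has the same number $q=|\cC|-(3t-2)$ of outer members.
For a minimum cover $M$, counting incidences gives $\sum_F|M\cap F|=3t-|M\cap D|$, that is,
\begin{equation}
\label{eq:degree}
|M\cap D|+\sum_{F\in\cC}\bigl(|M\cap F|-1\bigr)\ =\ 2-q .
\end{equation}

\begin{lemma}
\label{lem:outer}
We have $q\le1$. An outer member $O$ of a frame has the following properties.
\begin{enumerate}
\item $A_0\subseteq O\subseteq S$, and $O$ misses at least one of $e_1,e_2,e_3$.
\item If $e_i\notin O$, then $R_i\subseteq O$ and all members of $\cP_i$ are tight.
\item If $O$ contains two of $e_1,e_2,e_3$, then $O$ is not tight.
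\end{enumerate}
\end{lemma}

\begin{proof}
(i) The degree bound and Lemma \ref{lem:frame}(iii) give $O\subseteq S$.
A minimum cover containing $g\in A_0$ meets $S$ only in $g$, so $g\in O$.
The last assertion follows since $A\not\subseteq O$.

(ii) A minimum cover containing $g\in R_i$ meets $S$ in $\{g,e_i\}$, so $g\in O$.
A minimum cover containing $e_i$ can meet $O$ only in $R_i$, and therefore does meet $R_i$.
Thus the sum in \eqref{eq:slack} vanishes for every minimum cover.

(iii) Suppose that $O$ is tight and $e_1,e_2\in O$, so that $e_3\notin O$.
For $i=1,2$, each element of $R_i$ lies in a minimum cover together with $e_i$, and hence is not in $O$.
Thus $O\subseteq(A\setminus\{e_3\})\cup R_3$.
Replacing $A$ by $O$ in $\cP_3$ gives $t$ disjoint members, contrary to $\nu(w)<t$.

Finally, \eqref{eq:degree} gives $q\le2$.
If $q=2$, it also shows that all members are tight and, by Lemma \ref{lem:basic}(i), that $D=\emptyset$.
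Then each of $e_1,e_2,e_3$ lies in one of the two outer members, which contradicts (iii).
\end{proof}

The next lemma is the main step.
If $t\ge3$, then \eqref{eq:critical} forces several central members, and their frames turn out to be incompatible.

\begin{lemma}
\label{lem:two}
We have $t=2$.
\end{lemma}

\begin{proof}
Suppose that $t\ge3$.
We first show that $c(A)=3$ for every central member $A$.
Otherwise choose four critical elements, with packings $\cP_1,\dots,\cP_4$ containing $A$, and apply Lemma \ref{lem:frame} to every three of them.
An element outside $A\cup R_1\cup\dots\cup R_4$ would have degree at least four, so this union is $E$.
But a minimum cover has at most two elements in it, contrary to $t\ge3$.

Let $h$ be the number of central members, and let $h_3\le h$ be the number of those of size three.
By \eqref{eq:critical}, $2|E|\le2|\cC|+h$.
By Lemmas \ref{lem:basic}(iv), \ref{lem:basic}(v) and \ref{lem:central}, $|E|=\sum_F y_F|F|\ge4t-h_3/2$.
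Since $|\cC|=3t-2+q$, we obtain
\begin{equation}
\label{eq:many}
h+h_3\ \ge\ 2t+4-2q\ \ge\ 10-2q .
\end{equation}

If $q=0$, then every central member is a subset of $D$ by Lemma \ref{lem:frame}(iii).
A minimum cover has at most two elements in $D$ by \eqref{eq:degree}, and each of them lies in two members.
Hence $h\le4$, contrary to \eqref{eq:many}.

So $q=1$ and $h+h_3\ge8$.
Fix a frame at each central member $A$ and denote its outer member by $O(A)$.
By Lemma \ref{lem:frame}(iii), an element of $S\setminus A_0$ is in $D$ exactly when it is not in $O(A)$.
With Lemma \ref{lem:outer}(i) this gives
\begin{equation}
\label{eq:meetD}
A\cap D\ne\emptyset\qquad\text{and}\qquad O(A)\cap D=A_0 .
\end{equation}
Since $D\cup O(A)\subseteq S$, Lemma \ref{lem:frame}(iv) gives
\begin{equation}
\label{eq:trap}
B\cap\bigl(D\cup O(A)\bigr)\subseteq A\qquad\text{for every obstacle $B$ for $A$.}
\end{equation}
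We shall use the following consequence.
\begin{equation}
\label{eq:neighbour}
\text{If $e_i\notin O(A)$ and $A'\in\cP_i\setminus\{A\}$ is central, then $A'=A_i$.}
\end{equation}
Indeed, an obstacle for $A'$ contains $e_i$ by Lemma \ref{lem:mate}.
As $e_i\in D$, applying \eqref{eq:trap} to $A'$ gives $e_i\in A'$.

\medskip
Case 1: \emph{for some central member $A$, the member $O=O(A)$ contains at most one of $e_1,e_2,e_3$.}
Say $e_2,e_3\notin O$.
Then $R_2\cup R_3\subseteq O$, and so $D\subseteq A\cup R_1$.

We claim that no $A'\in\cP_1\setminus\{A\}$ is central.
Suppose that one is.
It meets $A\cup R_1$ at most in $e_1$, so \eqref{eq:meetD} gives $A'\cap D=\{e_1\}$.
Then $e_1\notin O$, whence $R_1\subseteq O$ and $D=A$.
Every minimum cover now meets $D$, so all members are tight by \eqref{eq:degree}.
However, $A'$ has only one element in $D$, so two of its critical elements lie in $O(A')$.
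This contradicts Lemma \ref{lem:outer}(iii) and proves the claim.

By the claim and \eqref{eq:neighbour}, the only possible central members are $A,A_2,A_3$ and $O$.
As $h+h_3\ge8$, all four are central and have size three.
Then $A_0=\emptyset$, so $O\cap D=\emptyset$.
This contradicts \eqref{eq:meetD} for the central member $O$.

\medskip
Case 2: \emph{for every central member $A$, the member $O(A)$ contains exactly two of $e_1,e_2,e_3$.}
By Lemma \ref{lem:outer}(iii), no $O(A)$ is tight, and in particular no $O(A)$ is central.
Fix a central member $A$, put $O=O(A)$, and say $e_1,e_2\in O$ and $e_3\notin O$.
Any other central member $A'$ lies in some $\cP_i$.
We claim that $A'=A_i$.

For $i=3$ this is \eqref{eq:neighbour}.
Let $i\in\{1,2\}$, and let $B'$ be an obstacle for $A'$.
Then $e_i\in B'$ by Lemma \ref{lem:mate}, and $|B'|\ge t+1$ because $A'$ is tight.
By Lemma \ref{lem:frame}(iv), $B'$ meets every member other than $A'$ and $O(A')$ exactly once.
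Now $A'\notin\cP_3$ by Lemma \ref{lem:frame}(i), and $O(A')\notin\cP_3$ because all members of $\cP_3$ are tight by Lemma \ref{lem:outer}(ii).
So the $t$ members of $\cP_3$ contain at most $t$ elements of $B'$, and $B'$ meets $R_3$.
Since $R_3\cup\{e_i\}\subseteq O$, we get $|B'\cap O|\ge2$, and therefore $O=O(A')$.
Applying \eqref{eq:trap} to $A'$ gives $e_i\in A'$, as claimed.

Since $h+h_3\ge8$, the central members are exactly $A,A_1,A_2,A_3$, and all have size three.
The only tight members containing $e_i$ are $A$ and $A_i$.
As $A$ was arbitrary, the union $U$ of the four central members has six elements, and no other tight member meets $U$.
Since $y$ saturates $U$, it has total value two on the central members.
The rest of $y$ is a fractional packing of value $t-2\ge1$ inside $E\setminus U$.
By Lemma \ref{lem:basic}(ii), we may replace it by an integral packing of that size inside $E\setminus U$.
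For a member $F$ of this packing we obtain $\nu^*(w-\chi^F)\ge t-1$, contrary to Lemma \ref{lem:basic}(iii).
\end{proof}

\begin{lemma}
\label{lem:q6}
The clutter $\cC$ is isomorphic to $Q_6$.
\end{lemma}

\begin{proof}
We know that $w=\one$, $t=2$ and $|\cC|=4+q\le5$.
Any two members intersect, because $\nu(\one)=1$.
By Lemma \ref{lem:exist}, for each element $e$ there are two members whose intersection is $\{e\}$.

Let $\cF_e$ be the set of members of $\cF$ containing $e$.
It has two or three members, with total $y$-value one.
Each $e$ lies in a minimum cover $\{e,\bar e\}$, and then $\cF_{\bar e}=\cF\setminus\cF_e$ by tightness.
In particular, $|\cF|\in\{4,5\}$.

\medskip
Case 1: $|\cF|=5$.
Then $\cF=\cC$, and the sets $\cF_e$ are some pairs of members together with the complements of these pairs.
No two of the pairs are disjoint, since otherwise $y$ would vanish on the fifth member.
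So the pairs form a triangle or have a common member.

If they form a triangle, then the two members outside it contain the same elements, which is impossible.
Suppose that they have a common member $F$.
All elements of $F$ then have degree two.
Since $F$ meets every other member, all four pairs containing $F$ occur, and hence so do all four triples avoiding $F$.
Thus any two members other than $F$ share at least two elements.
So an element of degree three is not the only common element of any two members, a contradiction.

\medskip
Case 2: $|\cF|=4$.
Every $\cF_e$ is a pair, and all six pairs occur.
Suppose that $\cF_e=\cF_f=\{F,F'\}$ with $e\ne f$.
Two members with intersection $\{e\}$ cannot be $F$ and $F'$, so there is a fifth member $Z$, and $e\in Z$.
Likewise $f\in Z$.
Now every member containing $e$ contains $f$, so no two members have intersection $\{e\}$.
This contradiction shows that $|E|=6$ and that $\cF$ is a copy of $Q_6$.

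Suppose that there is a fifth member $Z$.
The three pairs $\{e,\bar e\}$ are covers, so $Z$ contains a triple with one element from each pair.
Such a triple is a member of $\cF$ or the complement of one.
Since $\cC$ is a clutter, $Z\supseteq E\setminus F$ for some $F\in\cF$.
Also $Z$ contains some $e\in F$.
Then $Z$ contains the other member of $\cF$ through $e$, which is impossible.
Hence $\cC=\cF$.
\end{proof}

These lemmas yield the main theorem.

\begin{theorem}
\label{thm:main}
Let $\cC$ be a clutter in which every element lies in at most three members.
Then $\cC$ is Mengerian if and only if it is ideal and has no $Q_6$ minor.
\end{theorem}

\begin{proof}
A Mengerian clutter is ideal and all its minors pack, whereas $Q_6$ does not pack.
Conversely, suppose that $\cC$ is ideal and not Mengerian, and take a non-Mengerian minor with as few elements as possible.
This minor is ideal and has maximum degree at most three.
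By Lemma \ref{lem:q6}, it is isomorphic to $Q_6$.
\end{proof}

Both conjectures now follow for this class.

\begin{corollary}
\label{cor:conj}
Let $\cC$ be a clutter of maximum degree at most three.
\begin{enumerate}
\item If every minor of $\cC$ packs, then $\cC$ is Mengerian.
\item If $\cC$ is ideal and minimally non-packing, then it is isomorphic to $Q_6$, and so $\tau(\one)=2$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $\cC$ has no $Q_6$ minor, and it is ideal by \eqref{eq:mni}.
So Theorem \ref{thm:main} applies.
In (ii), Theorem \ref{thm:main} gives a $Q_6$ minor, which cannot be proper.
\end{proof}

Recognizing Mengerian clutters is coNP-complete already for degree two \cite{DFZ08}.
Up to degree three, the difficulty lies entirely in recognizing idealness.

\begin{corollary}
\label{cor:poly}
Given the list of members of a clutter of maximum degree at most three that is promised to be ideal, one can decide in polynomial time whether it is Mengerian.
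\end{corollary}

\begin{proof}
For every set $U$ of six elements and every four members $F_1,\dots,F_4$, contract $(F_1\cup\dots\cup F_4)\setminus U$, delete the other elements outside $U$, and test whether the result is $Q_6$.
If there is a $Q_6$ minor on $U$, the test succeeds for four members that give rise to it.
Indeed, the test deletes at least the elements deleted in that minor, and it keeps these four members.
Now apply Theorem \ref{thm:main}.
\end{proof}

The degree bound in Theorem \ref{thm:main} cannot be relaxed even at one element.
Many ideal minimally non-packing clutters other than $Q_6$ are known \cite{CGM00}.
We claim no novelty for the following one, and verify its properties for completeness.

\begin{proposition}
\label{prop:sharp}
The clutter on $\{1,\dots,7\}$ with members
\[
1357,\quad 1467,\quad 236,\quad 245,\quad 1235,\quad 2467
\]
is ideal, is not Mengerian, and has no $Q_6$ minor.
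Element $2$ has degree four, and all other elements have degree three.
\end{proposition}

\begin{proof}
Any two members intersect, and the minimal covers are
\[
12,\quad 27,\quad 34,\quad 56,\quad 357,\quad 146,\quad 236,\quad 245 .
\]
So $\nu(\one)=1<2=\tau(\one)$.
Deleting an element leaves at most three members, and contracting an element creates two disjoint members.
Hence there is no $Q_6$ minor.

Suppose that there is a minimally non-ideal minor.
If it involves a deletion, then it has at most three members and is $\Delta_3$ by Theorem \ref{thm:lehman}.
But whenever deleting an element leaves three members, one of them contains the intersection of the other two, and this excludes $\Delta_3$.
So the minor arises by contractions alone.
Its blocker consists of the listed covers that lie in its ground set, and is minimally non-ideal.
The listed pairs form disjoint paths, so by Theorem \ref{thm:lehman} this blocker contains none of them.
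Since the union of any two listed triples contains a listed pair, the blocker has at most one member, a contradiction.
\end{proof}

\section{Universal balancedness of independent set games}
\label{sec:games}

Let $H=(V,E)$ be a hypergraph without isolated vertices, with parallel edges allowed.
Its \emph{rank} is the largest size of an edge.
Write $\delta(v)$ for the set of edges containing $v$, and let $\cC_H$ be the clutter on $E$ of minimal sets of the form $\delta(v)$.
Its maximum degree is at most the rank of $H$.

The \emph{independent set game} on $H$ is $\Gamma_H=\Gamma(\cC_H,\one)$.
The value of a coalition $T\subseteq E$ is the largest number of vertices $v$ with $\delta(v)\subseteq T$ such that no two lie in a common edge.
For graphs this is the game of \cite{DIN99,XWF21}.
Minors have a direct meaning here.
Deleting $e$ removes the players of type $e$, so that the projects needing them disappear.
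Contracting $e$ makes their service freely available.

\begin{theorem}
\label{thm:games}
Let $H$ be a hypergraph of rank at most three without isolated vertices.
The following statements are equivalent.
\begin{enumerate}
\item $\Gamma_H$ is universally balanced.
\item $\Gamma(\cC',\one)$ is balanced for every minor $\cC'$ of $\cC_H$.
\item $\cC_H$ is ideal and has no minor isomorphic to $\cC_{K_4}=Q_6$.
\item For every $w\in\mathbb{Z}_+^E$, the core of $\Gamma(\cC_H,w)$ contains a $0/1$ allocation that is constant on each type.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii).
Given $\cC'$, let $w$ be $0$ on the deleted elements, $|E|$ on the contracted elements, and $1$ on the others.
Every member avoiding the deleted elements contains an element of the ground set of $\cC'$.
So every fractional packing for $w$ has value at most $|E|$, and the constraints at the contracted elements are redundant.
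Hence $\nu(w)$ and $\nu^*(w)$ equal the values $\nu(\one)$ and $\nu^*(\one)$ of $\cC'$.
Apply Lemma \ref{lem:core}.

(ii)$\Rightarrow$(iii).
By Lemma \ref{lem:core} and \eqref{eq:mni}, no minor is $Q_6$ or minimally non-ideal.

(iii)$\Rightarrow$(iv).
By Theorem \ref{thm:main}, there is a cover $B$ with $w(B)=\nu(w)$.
Pay one unit to each player whose type is in $B$, and nothing to the others.
A coalition with $u_e$ players of each type $e$ receives $u(B)\ge\nu(u)$.

(iv)$\Rightarrow$(i) is immediate.
\end{proof}

Statement (ii) cannot be weakened to total balancedness of $\Gamma_H$, which involves deletions only.
Let $H$ consist of a cycle $v_1v_2\cdots v_9$ and the edge $\{v_1,v_4,v_7\}$.
Its edges are the maximal cliques of the graph obtained by gluing a $4$-cycle to each side of a triangle.
This graph is perfect, so in each of its induced subgraphs the independence number equals the clique cover number \cite{Lov72}.
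Hence $\Gamma_H$ is totally balanced.
Contracting the element $\{v_1,v_4,v_7\}$ of $\cC_H$ leaves the independent set game on the $9$-cycle, whose core is empty.

\section{Concluding remarks}
\label{sec:conclusion}

For clutters of maximum degree at most three, $Q_6$ is the only obstruction separating idealness from the Mengerian property.
This proves the Conforti--Cornu\'ejols and $\tau=2$ conjectures for that class, and reduces universal balancedness of independent set games of rank at most three to the unreplicated games of their minors.
We do not settle either conjecture for larger degrees.

Degree four is the natural next case.
By Proposition \ref{prop:sharp} it has further obstructions, but they may all have covering number two.
A central member would still give three packings that share only that member.
However, the outer members would no longer be confined to $S$, so Lemmas \ref{lem:outer} and \ref{lem:two} would need a replacement.
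Another question concerns ideal clutters of maximum degree three that do have $Q_6$ minors: do they always have half-integral optimal fractional packings for integral $w$?
If so, doubling the population would restore a non-empty core in all their games.

\end{document}
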